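# LIMITS OF COMMUNITY DETECTION IN HETEROGENEOUS NETWORKS WITH MANY NODE TYPES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Modularity based community detection has been proposed for networks with any number of node types, but its theory treats that number as fixed. In this paper, we determine how far it can grow in a two-community heterogeneous stochastic blockmodel. The model has $n$ nodes, expected degree $\lambda=o(n)$, fixed contrast $\theta$, and $L$ types of equal size, where $L$ and $n/L$ grow at least as a power of $n$. Each pair of types is independently assortative or disassortative, with mean sign $\beta>0$. For fixed $\beta$, the modularity maximizer is consistent if and only if $\lambda\to\infty$ and $L=o(\lambda\sqrt n)$, and no function of the modularity matrix does better. For $\beta^2=b/\sqrt L$ with $b$ fixed, the same condition decides whether any consistent estimator exists. In this case we also find a sharp threshold for polynomial estimators at $\lambda\theta^2=\sqrt L/\Lambda(b)$, where $\Lambda(b)=2$ for $b\le1$ and $\Lambda(b)=b+1/b$ for $b>1$. A constant factor below it, polynomials of degree up to a small power of $n$ are asymptotically no better than guessing. A constant factor above it, a polynomial-time algorithm that knows the model parameters is consistent.

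## 1. Introduction

Many networks contain nodes of several types, such as the authors, papers and venues of a bibliography. The edges of such a *heterogeneous network* fall into *blocks*, one for each pair of types, and a community may show itself differently in different blocks. When types are defined by a fine attribute, such as a region or a date, their number grows with the network.

Sengupta and Chen (2015) studied spectral clustering under a heterogeneous stochastic blockmodel. Zhang and Chen (2018) proposed a modularity function that centers and scales each block separately. Their method places no restriction on the number of types $L$. Their consistency theorem asks only that the expected degree diverge and that the blocks be assortative *on average*. Related modularity functions were developed by Zhang, Zhang and Dai (2022) and Narimanzadeh et al. (2025). The analysis of Zhang and Chen keeps $L$ fixed. It does not say how many types the method can handle, or what any method can achieve when assortative blocks form only a narrow majority.

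The closest lower bound is that of Lei, Zhang and Zhu (2024), for $T$ layers on a common node set, each of unknown sign. There a diverging total degree suffices statistically. Low-degree polynomial tests need total degree $\sqrt T$ up to logarithmic factors, which the method of Lei and Lin (2023) attains. Our model borrows their random signs, but attaches them to pairs of types, so that each pair of nodes is observed only once. Sharp low-degree thresholds for estimation are known for the homogeneous blockmodel (Sohn and Wein, 2025). Sharp thresholds are also known for contextual multi-layer models with a fixed number of layers (Gong et al., 2026). We know of no earlier threshold for a growing number of node types.

In this paper, we obtain three results for the two-community model of Section 2. First, for a fixed assortative majority, we find the exact range in which the modularity function is consistent. It is $\lambda\to\infty$ and $L=o(\lambda\sqrt n)$. Second, when the majority has margin of order $L^{-1/4}$, we show that this range is the limit for all estimators. Third, for the same margin, we show that low-degree polynomial estimators need expected degree of order $\sqrt L$. We find the exact constant and attain it in polynomial time.

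The third result is the main one. Its constant is determined by the norm of a spiked Wigner matrix indexed by the types. It is attained by paths that leave a type and return to it in a nested pattern. For two nodes of the same type, the limiting squared error of the best low-degree estimator drops from its trivial value directly to zero at the threshold.

Section 2 describes the model and the modularity function. Section 3 gives the results on consistency. Section 4 gives the lower bound for polynomial estimators, and Section 5 the matching algorithm. Section 6 discusses what remains open. All proofs are in the supplementary material, which follows the references.

## 2. Heterogeneous Blockmodel with Many Node Types

### 2.1. Model

There are $L$ node sets $V^{[1]},\ldots,V^{[L]}$, each of size $s$, and $n=Ls$. Write $l(u)$ for the type of node $u$. The block $\{l,l'\}$ is the set of node pairs with these types. It is *diagonal* if $l=l'$. The network is generated as follows.

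- The community labels $x_u\in\{\pm1\}$ are independent and uniform.
- The signs $\epsilon_{ll'}=\epsilon_{l'l}\in\{\pm1\}$, $l\le l'$, are independent with mean $\beta\in(0,1]$, and independent of the labels.
- Given labels and signs, the entries $A_e$ of the adjacency matrix are independent over pairs $e=uv$ of distinct nodes, with
$$A_e\sim\text{Bernoulli}(p_e),\qquad p_e=p(1+\theta Z_e),\qquad Z_e=\epsilon_{l(u)l(v)}x_ux_v .$$

We observe $A$ and the types. Write $\lambda=np$ for the expected degree, and $\mu=ps^2=n\lambda/L^2$ for the expected number of edges in an off-diagonal block. **Throughout the paper**, $\theta\in(0,1)$ and $\zeta>0$ are fixed, and as $n\to\infty$,
$$p\to0,\qquad \min(L,s)\ge n^{\zeta}. \tag{2.1}$$
An estimator is *consistent* if its fraction of misclassified nodes, minimized over renamings of its groups, tends to zero in probability.

Given the signs, this is a heterogeneous stochastic blockmodel. At community proportions $1/2$, condition (4.1) of Zhang and Chen (2018) reads $\sum_{l,l'}\epsilon_{ll'}>0$. It holds with probability tending to one in all of our theorems.

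Some further restriction on the signs is needed even for fixed $L$. Take a nonconstant sign vector $\sigma$ with nonzero sum. Then $\epsilon_{ll'}=\sigma_l\sigma_{l'}$ satisfies the condition, but gives the same law as positive signs with the labels of some types reversed. We draw the signs independently to avoid this ambiguity, and we do not rely on their consistency theorem.

### 2.2. Modularity Function

Let $m^{[ll']}$ be the sum of the entries of the submatrix of $A$ with rows $V^{[l]}$ and columns $V^{[l']}$. Let $d_u^{[ll']}$ be the sum of its row $u$. For $u\in V^{[l]}$ and $v\in V^{[l']}$, the modularity matrix of Zhang and Chen (2018) has entry
$$\mathcal M_{uv}=\frac1{m^{[ll']}}\left(A_{uv}-\frac{d_u^{[ll']}d_v^{[l'l]}}{m^{[ll']}}\right),$$
which is taken to be zero on empty blocks. The modularity of an assignment $\mathbf e$ is
$$Q(\mathbf e)=L^{-2}\sum_{u,v}\mathcal M_{uv}I(e_u=e_v).$$

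An off-diagonal block with a single edge also contributes a zero submatrix. Let $A^\circ$ be the network with all such edges deleted. Then $\mathcal M$ is a function of $A^\circ$. This remains true if each block is reweighted by a function of its edge count, or if the exact expectation under the degree-preserving null model is used.

## 3. Consistency

Both results of this section involve the condition
$$\lambda\to\infty\quad\text{and}\quad L=o(\lambda\sqrt n). \tag{3.1}$$
It is equivalent to $\kappa\to\infty$, where $\kappa=\lambda\min(1,\mu)$.

**Theorem 1.** *Assume (2.1), and let $\beta\in(0,1]$ be fixed. If (3.1) holds, then any maximizer of $Q$ over all partitions, with any number of groups, is consistent. If (3.1) fails, then no function of $A^\circ$ is consistent, and in particular no function of $\mathcal M$ is.*

The quantity $\kappa$ is the order of the number of edges at a node that survive the centering. When $\beta=1$, the model is the ordinary blockmodel, in which the two-group Newman–Girvan modularity is consistent whenever $\lambda\to\infty$ (Zhao et al., 2012). Thus, once $L$ reaches order $\lambda\sqrt n$, ignoring the types can succeed where every method based on $\mathcal M$ fails.

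When the assortative majority is narrow, the same limit applies to all methods.

**Theorem 2.** *Assume (2.1), and let $\beta^2=b/\sqrt L$ with $b>0$ fixed. A consistent estimator, which may use $p$, $\theta$ and $\beta$, exists if and only if (3.1) holds.*

In this model, therefore, every diverging degree is sufficient exactly when $L=O(\sqrt n)$. The estimator in our proof searches over all $2^n$ labelings.

## 4. Lower Bound for Polynomial Estimators

We next consider estimators that are polynomials in the entries of $A$, following Schramm and Wein (2022). This class contains subgraph counts and power iterations, and it is a standard model of efficient estimation. Define
$$\Lambda(b)=\begin{cases}2,& 0<b\le1,\\ b+1/b,& b>1.\end{cases}$$

**Theorem 3.** *Assume (2.1). Let $\beta^2=b/\sqrt L$ and $\lambda\theta^2\le\tau\sqrt L$, where $b,\tau>0$ are fixed and $\tau\Lambda(b)<1$. There is a constant $C$ such that, for large $n$, all nodes $u\ne v$ and all real polynomials $f$ of degree at most $n^{\zeta/16}$,*
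$$E\big(f(A)-x_ux_v\big)^2\ge1-Cn^{-\zeta/16}.$$

The estimator $f=0$ has error one, so Theorem 3 excludes any nonvanishing gain over guessing. For example, let $L=s=\sqrt n$. Any $\lambda\to\infty$ allows consistent estimation by Theorem 2, but these polynomials need $\lambda$ of order $n^{1/4}$.

The proof uses the dual certificate method of Sohn and Wein (2025). The new difficulty is that the signs correlate edges that are far apart in the network, so disconnected subgraphs contribute. We dominate their weights by the moments of an $L\times L$ random matrix with norm $(\Lambda(b)+o(1))\sqrt L$. We then sum over types with an operator norm bound of Mingo and Speicher (2012).

## 5. Nested Meta-Path Estimator

A *meta-path* is a prescribed sequence of types along a path (Sun et al., 2011). If a path uses a block twice, the unknown sign of that block cancels. If it uses the block once, the signal is multiplied by $\beta$ on average. Our estimator combines the two kinds of steps. The use of self-avoiding paths, and their evaluation by color coding (Alon et al., 1995), follows Hopkins and Steurer (2017).

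Put $\bar b=\max(b,1)$ and $\pi=\bar b/\Lambda(b)$. Let $N=2\lceil C_0\log n\rceil$ for a large constant $C_0$. Choose $k$ so that $(N+k)/2$ is a mode of the Binomial$(N,\pi)$ distribution. Then $k=0$ if $b\le1$, and $k\sim(2\pi-1)N$ if $b>1$.

A *Dyck word* is a possibly empty, balanced sequence of opening brackets $\mathsf U$ and closing brackets $\mathsf D$. A *loop* is a word
$$\mathsf U\;w_0\,\mathsf H\,w_1\,\mathsf H\cdots\mathsf H\,w_k\;\mathsf D$$
of length $N+2$, in which $w_0,\ldots,w_k$ are Dyck words. We use words made of two consecutive loops, of total length $R=2N+4$.

Let $u\neq v$ have the same type $l_0$. A self-avoiding path from $u$ to $v$ *follows* such a word if its steps obey three rules.

- Each $\mathsf U$, and each $\mathsf H$ other than the last in its loop, enters a type not visited before.
- Each $\mathsf D$ returns to the type from which its matching $\mathsf U$ started.
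- The last $\mathsf H$ of a loop returns to the type entered by the first letter of that loop.

Matching brackets use the same block, and each $\mathsf H$ has a block to itself. For instance, $\mathsf{UUDUDD}$ describes the types $1,2,3,2,4,2,1$.

Let $\mathcal P$ be the set of all such paths, each recorded with its word. Put $Y_e=A_e-p$, and define
$$f_{uv}=\frac{1}{|\mathcal P|\,(p\theta)^R\beta^{2k}}\sum_{P\in\mathcal P}\prod_{e\in P}Y_e. \tag{5.1}$$

**Algorithm 1.** Take as input $A$, the types, and $p,\theta,b,\tau$, where $\lambda\theta^2\ge\tau\sqrt L$ and $\tau\Lambda(b)>1$.

1. Delete edges independently so that $\lambda\theta^2=\tau\sqrt L$, and update $p$. Fix $\delta>0$ with $(1-\delta)\tau\Lambda(b)>1$.
2. Place each edge in a network $A''$ with probability $\delta$, and otherwise in a network $A'$.
3. Choose one node $u$ of each type and set $\hat x_u=1$. For every other node $v$ of that type, approximate (5.1) on $A'$ by color coding, with $(1-\delta)p$ in place of $p$. Let $\hat x_v$ be the sign of the result.
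4. Form the matrix $S$ with zero diagonal and $S_{ll'}=\sum_{u\in V^{[l]},v\in V^{[l']}}(A''_{uv}-\delta p)\hat x_u\hat x_v$. Multiply the labels of type $l$ by the sign of entry $l$ of its leading eigenvector.

**Theorem 4.** *Assume (2.1). Let $\beta^2=b/\sqrt L$ and $\lambda\theta^2\ge\tau\sqrt L$, where $b,\tau>0$ are fixed and $\tau\Lambda(b)>1$. If $C_0$ is large enough, then for distinct nodes $u,v$ of the same type, the polynomial (5.1) has degree $O(\log n)$ and*
$$E(f_{uv}-x_ux_v)^2\to0 .$$
*Moreover, Algorithm 1 runs in polynomial time and is consistent.*

Theorems 3 and 4 place the threshold at $\lambda\theta^2=\sqrt L/\Lambda(b)$. For $b\le1$ it does not depend on $b$. Average assortativity thus begins to lower the threshold only when the margin $\beta$ exceeds $L^{-1/4}$.

A heuristic comparison shows what nesting contributes. Paths that ignore the types have signal-to-noise ratio $\tau b$ per step. Repeated meta-paths $l,l',l$, the analogue of the squared adjacency matrices of Lei and Lin (2023), have ratio $\tau^2$ per two steps. These suggest the thresholds $\tau=1/b$ and $\tau=1$. The true threshold is below both for every $b$, and for $b\le1$ it is half of the smaller one.

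## 6. Discussion

We have found the number of node types at which heterogeneous modularity stops being consistent. For a narrow assortative majority, we have found both the statistical limit and the sharp limit of low-degree estimation.

Theorem 3 is an unconditional statement about polynomials. It is evidence, but not a proof, that all polynomial-time algorithms fail below the threshold. Its exponent $\zeta/16$ is not optimized, and we make no claim when $\tau\Lambda(b)=1$. Theorem 1 concerns the global maximizer rather than the output of the Louvain method. The exponent in the running time of Algorithm 1 grows near the threshold, so a fast spectral version would be useful. Unequal type sizes and more than two communities also remain to be studied.

## References

Alon, N., Yuster, R., and Zwick, U. (1995). Color-coding. *Journal of the ACM* **42**, 844-856.

Gong, S., Huang, D., and Li, Z. (2026). Fundamental limits of community detection in contextual multi-layer stochastic block models. arXiv:2602.08173.

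Hopkins, S. B., and Steurer, D. (2017). Efficient Bayesian estimation from few samples: community detection and related problems. *Proceedings of FOCS*, 379-390.

Lei, J., and Lin, K. Z. (2023). Bias-adjusted spectral clustering in multi-layer stochastic block models. *Journal of the American Statistical Association* **118**, 2433-2445.

Lei, J., Zhang, A. R., and Zhu, Z. (2024). Computational and statistical thresholds in multi-layer stochastic block models. *The Annals of Statistics* **52**. arXiv:2311.07773.

Lempel, A., Even, S., and Cederbaum, I. (1967). An algorithm for planarity testing of graphs. *Theory of Graphs (Rome, 1966)*, 215-232.

Mingo, J. A., and Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. *Journal of Functional Analysis* **262**, 2272-2288.

Narimanzadeh, H., Hiraoka, T., and Kivelä, M. (2025). Block-corrected modularity for community detection. arXiv:2502.20083.

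Pizzo, A., Renfrew, D., and Soshnikov, A. (2013). On finite rank deformations of Wigner matrices. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **49**, 64-94.

Schramm, T., and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *The Annals of Statistics* **50**, 1833-1858.

Sengupta, S., and Chen, Y. (2015). Spectral clustering in heterogeneous networks. *Statistica Sinica* **25**, 1081-1106.

Sohn, Y., and Wein, A. S. (2025). Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.

Sun, Y., Han, J., Yan, X., Yu, P. S., and Wu, T. (2011). PathSim: meta path-based top-k similarity search in heterogeneous information networks. *Proceedings of the VLDB Endowment* **4**, 992-1003.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS* **81**, 73-205.

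Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* **12**, 389-434.

Zhang, A. Y., and Zhou, H. H. (2016). Minimax rates of community detection in stochastic block models. *The Annals of Statistics* **44**, 2252-2280.

Zhang, J., and Chen, Y. (2018). Modularity based community detection in heterogeneous networks. arXiv:1803.07961.

Zhang, M., Zhang, J., and Dai, W. (2022). Fast community detection in dynamic and heterogeneous networks. arXiv:2210.13596.

Zhao, Y., Levina, E., and Zhu, J. (2012). Consistency of community detection in networks under degree-corrected stochastic block models. *The Annals of Statistics* **40**, 2266-2292.

# Supplementary Material

Constants $c,C>0$ depend only on the fixed parameters, and $n$ is always large. The norm of a matrix is its operator norm. For a set $\alpha$ of node pairs, we write $Y^\alpha=\prod_{e\in\alpha}Y_e$, and similarly for other variables.

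The *affinity* of two laws is $\int\sqrt{dP\,dP'}$. It is multiplicative over independent observations. If it equals $a$, then every test between the two laws has average error at least $a^2/4$.

## S1. Proof of Theorem 1

We first prove the negative parts of Theorems 1 and 2 together. As in Zhang and Zhou (2016), we reduce to testing one label.

**Lemma S1.** *Suppose (3.1) fails. Then no function of $A^\circ$ is consistent. If $\beta^2=b/\sqrt L$, then no function of $A$ is consistent.*

*Proof.* Pass to a subsequence on which $\kappa=\min(\lambda,\lambda\mu)$ is bounded. Write $A_e=\omega_e\xi_e$, where the $\omega_e\sim\text{Bernoulli}(2p)$ are independent of everything else and $\xi_e\sim\text{Bernoulli}((1+\theta Z_e)/2)$. Call a pair with $\omega_e=1$ *lonely* if it is the only such pair in an off-diagonal block, and *crowded* otherwise.

Fix a node $u$, and let $N_1$ and $N_2$ count the lonely and crowded pairs containing it. Then
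$$EN_1\le2\lambda,\qquad EN_2\le\min(2\lambda,\ 4\lambda\mu+2\lambda/L).$$
Since $\lambda/L=\sqrt{\lambda\mu/n}$, we have $EN_2=O(1)$.

Reveal $\omega$, all labels except $x_u$, the signs of the blocks with no lonely pair, and $\xi_e$ for crowded $e$. These data determine $A^\circ$. Their laws under $x_u=1$ and $x_u=-1$ have affinity $E(1-\theta^2)^{N_2/2}$. By Jensen's inequality, this is bounded away from zero.

Revealing also $\xi_e$ for lonely $e$ determines $A$. Each lonely pair has its own unrevealed sign, so the affinity becomes
$$E\big[(1-\theta^2)^{N_2/2}(1-\theta^2\beta^2)^{N_1/2}\big]\ge\exp\{-C(EN_2+\lambda\beta^2)\}.$$
If $\beta^2=b/\sqrt L$, then $\lambda\beta^2\le b\min(\lambda,\sqrt{\lambda\mu})=O(1)$.

A consistent estimator can be made $\pm1$-valued by taking its largest group against the rest. For any such $\hat x$ and any $v\ne u$, the product $\hat x_u\hat x_vx_v$ is a test for $x_u$. In both cases of the lemma, it follows that $\Pr(\hat x_u\hat x_v\ne x_ux_v)\ge c$ for all $u\neq v$. This contradicts consistency. ∎

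Now suppose that (3.1) holds and $\beta$ is fixed. Put $w(m)=1-1/m$ for $m\ge1$, and $w(0)=0$. Let $\bar w=Ew(\text{Poisson}(\mu))$. This is a continuous positive function of $\mu$, which is asymptotic to $\mu^2/4$ at zero and tends to one at infinity. Hence $\bar w\asymp\min(1,\mu^2)$. Since $L\mu^2=s\lambda\mu$, we have $L\bar w\to\infty$. We will show that
$$\max_{y\in\{\pm1\}^n}\left|y^T\mathcal My-L^2\bar w\,\theta\beta\,(x^Ty/n)^2\right|=o_P(L^2\bar w). \tag{S1.1}$$

By Hoeffding's inequality, we may condition on labels whose averages over the types are uniformly $o(1)$. Write $\rho_l=s^{-1}\sum_{u\in V^{[l]}}x_uy_u$.

A nonempty diagonal block contributes at most 2 in absolute value to $y^T\mathcal My$. The expected number of such blocks is at most $L\min(1,\mu)=o(L^2\bar w)$. An off-diagonal block $B$ with edges $u_iv_i$, $i\le m$, contributes $2q_B(y)$, where
$$q_B(y)=\frac1m\sum_iy_{u_i}y_{v_i}-\frac1{m^2}\sum_{i,j}y_{u_i}y_{v_j}.$$

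Couple $A$ with a multigraph having Poisson$(-\log(1-p_e))$ copies of each $e$, so that $A$ is obtained by deleting repeats. Given the sign and the number $m$ of multigraph edges in $B$, these edges are independent draws from a law with atoms at most $C/s^2$. Deleting $j$ repeats changes $q_B(y)$ by at most $6j/m$ for every $y$, and $E(j\mid m)\le Cm(m-1)/s^2$. The expected maximal change is thus at most $C\min(\mu,\mu^2)/s^2=o(\bar w)$. We may therefore work with the multigraph.

Condition on the signs and the edge counts $m_B$. Since $q_B$ is a sample covariance, its conditional mean for $B=\{l,l'\}$ is
$$w(m_B)\{\theta\epsilon_B\rho_l\rho_{l'}+o(1)\},$$
uniformly in $y$ and $B$. Changing one edge changes $q_B$ by at most $6/m_B$, and $q_B=0$ if $m_B\le1$. Also,
$$E\sum_BI(m_B\ge2)/m_B\le CL^2\min(\mu^2,1/\mu).$$
Apply the bounded differences inequality and a union bound over $y$. The largest deviation of $\sum_Bq_B(y)$ from its conditional mean is
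$$O_P\left(\sqrt{nL^2\min(\mu^2,1/\mu)}\right)=O_P\big(L^2\bar w/\sqrt\kappa\big).$$

For either sign, $m_B$ is Poisson with mean $\mu(1+o(1))$. The variables $w(m_B)\epsilon_B$ are therefore independent and bounded, with mean $\bar w(\beta+o(1))$ and variance $O(\bar w)$. Bernstein's inequality and a union bound over $4^L$ pairs of sign vectors bound their centered bilinear form on $[-1,1]^L$ by
$$O_P(\sqrt{L^3\bar w}+L)=o_P(L^2\bar w).$$
Since $\sum_l\rho_l=Lx^Ty/n$, this proves (S1.1).

Given any partition $\mathbf e$, assign independent uniform signs to its groups, and let $y$ be the resulting vector. Then $Ey_uy_v=I(e_u=e_v)$. Averaging (S1.1) gives, uniformly in $\mathbf e$,
$$Q(\mathbf e)/\bar w=\theta\beta\sum_jz_j^2+o_P(1),\qquad z_j=\frac1n\sum_{u:\,e_u=j}x_u .$$
The positive $z_j$ sum to at most $1/2+o(1)$, and so do the absolute values of the negative ones. The true partition has $\sum_jz_j^2=1/2+o(1)$. A maximizer must therefore have one group with $z_j=1/2+o_P(1)$ and another with $z_j=-1/2+o_P(1)$. This is consistency. ∎

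## S2. Proof of Theorem 2

Necessity is in Lemma S1. For sufficiency, we first show that it is enough to recover each type up to its own sign.

**Lemma S2.** *Let $\beta^2=b/\sqrt L$ and $L/\sqrt n\le\lambda\le C\sqrt L$. Split $A$ as in Step 2 of Algorithm 1, with $\delta\in(0,1)$ fixed. Let $\hat x\in\{\pm1\}^n$ be computed from $A'$, and put $\rho_l=s^{-1}\sum_{u\in V^{[l]}}x_u\hat x_u$. If $\|\rho\|^2/L\to1$ in probability, then the output of Step 4 is consistent.*

*Proof.* Condition on $x,\epsilon,A'$ and $\hat x$. The $A''_e$ are then independent, with means
$$\frac{(1-A'_e)\,\delta p_e}{1-(1-\delta)p_e}=\delta p_e+O(p^2+pA'_e).$$
We have $\mu L=s\lambda\ge\sqrt n$. By Chernoff's bound, with probability tending to one, each type meets $O(\mu L)$ edges of $A'$. The conditional mean of $S$ then differs from $(\delta\theta\mu\,\rho_l\epsilon_{ll'}\rho_{l'})_{l,l'}$ by a symmetric matrix with absolute row sums $O(p\mu L+\mu)$.

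By the matrix Bernstein inequality (Tropp, 2012), $S$ is within $O_P(\sqrt{\mu L\log n})$ of its conditional mean, and $\|\epsilon-\beta\mathbf 1\mathbf 1^T\|=O_P(\sqrt{L\log L})$. Now $p=o(\beta)$, $\beta^2\mu L\ge b\sqrt s$ and $\beta^2L=b\sqrt L$. Hence
$$\big\|S/(\delta\theta\mu\beta)-\rho\rho^T\big\|=o_P(L).$$
By the Davis–Kahan theorem, the leading unit eigenvector of $S$ is within $o_P(1)$ of $\pm\rho/\|\rho\|$. Also $|\rho_l|\ge1/2$ for all but $o_P(L)$ types. Up to a global sign, the eigenvector therefore has the sign of $\rho_l$ for all but $o_P(L)$ types. ∎

By deleting edges at random, we may assume $\lambda\le\sqrt L$. This preserves the model and (3.1). Split the network with $\delta=1/2$. Let $\hat x$ maximize the likelihood of $A'$ with the signs integrated out. In the rest of this section, $p,\mu,\kappa$ and $Y$ refer to $A'$. Under any fixed labeling, the blocks are independent.

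Fix $\eta>0$ and a labeling $y$ whose overlaps with $x$ are $\rho_l$. Consider an off-diagonal block $\{l,l'\}$ with $\rho_l^2\le1-\eta$, and put $r=\rho_l\rho_{l'}$. We claim that its laws under $x$ and $y$ have affinity
$$a\le\exp\{-c\min(\mu,\mu^2)\}, \tag{S2.1}$$
where $c$ may depend on $\eta$.

Whatever signs are used with $x$ and $y$, at least $(1-|r|)s^2/2$ pairs have different edge probabilities. Subadditivity of the square root gives $a\le2e^{-c\mu}$. This proves (S2.1) when $\mu$ exceeds a constant $\mu_0$.

For $\mu\le\mu_0$, write $z_{uv}=x_ux_v$. Let $T=\sum z_ez_{e'}Y_eY_{e'}$, where the sum is over unordered pairs of distinct elements of the block. Direct expansion gives
$$E_xT-E_yT=\tfrac12\theta^2\mu^2(1-r^2),\qquad E_xT^2+E_yT^2\le C(\mu^2+\mu^3+\mu^4).$$
By the Cauchy–Schwarz inequality, $(E_xT-E_yT)^2\le4(1-a)(E_xT^2+E_yT^2)$. Thus $1-a\ge c\mu^2$, which proves the claim.

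If $\|\rho\|^2/L\le1-2\eta$, then (S2.1) applies to at least $\eta L(L-1)/2$ blocks. The probability that $y$ has likelihood at least that of $x$ is bounded by the product of the affinities. Since $L^2\min(\mu,\mu^2)=n\kappa$, this product is at most $e^{-cn\kappa}$. A union bound over the $2^n$ labelings shows that $\hat x$ satisfies the hypothesis of Lemma S2. ∎

## S3. Proof of Theorem 3

We begin with a form of the bound of Mingo and Speicher (2012), and include its proof.

**Lemma S3.** *Let $G$ be a connected multigraph without loops or bridges, and let $e_*=ij$ be one of its edges. Give every other edge $e$ an orientation $(e^-,e^+)$ and an $L\times L$ matrix $M_e$. Define*
$$T_{ll'}=\sum_{\phi:\ \phi(i)=l,\ \phi(j)=l'}\ \prod_{e\ne e_*}M_e\big(\phi(e^-),\phi(e^+)\big),$$
*where $\phi$ maps vertices to $\{1,\ldots,L\}$. Then $\|T\|\le\prod_{e\ne e_*}\|M_e\|$.*

*Proof.* We use induction on the number of edges. Orientations can be reversed by transposing.

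Suppose $G$ has a cut vertex $o$. Split it there into connected bridgeless graphs $G_1\ni e_*$ and $G_2$. Summing over the vertices of $G_2$ other than $o$ gives a weight $\sum_{l'}M_e(l,l')T'(l,l')$ at $\phi(o)=l$. Here $e$ is an edge of $G_2$ leaving $o$, and $T'$ is the matrix associated with $(G_2,e)$. The weight is at most $\|M_e\|\|T'\|$ in absolute value. Absorb it as a diagonal factor into an edge of $G_1-e_*$ at $o$, and apply induction to both graphs.

Suppose $G$ has no cut vertex. Then its vertices can be ordered from $i$ to $j$ so that every other vertex has an earlier and a later neighbor (Lempel et al., 1967). Orient the edges forward and process the vertices in order. Keep one tensor factor $\mathbb R^L$ for each edge other than $e_*$ from a processed vertex to an unprocessed one.

A vertex with $a$ incoming and $a'$ outgoing edges applies $\sum_l\mathbf e_l^{\otimes a'}(\mathbf e_l^{\otimes a})^T$, where $\mathbf e_l$ is a standard basis vector, followed by the matrices of its outgoing edges. Counting the input at $i$ and the output at $j$ as edges, we always have $a,a'\ge1$. The first operator therefore has norm one. The composition of all these maps is $T^T$, and the bound follows. ∎

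**Step 1: a certificate.** Put $D=\lfloor n^{\zeta/16}\rfloor$ and $Z_0=x_ux_v$. Write $p_e(1-p_e)=\sigma^2g_e$, where
$$\sigma^2=p(1-p)-p^2\theta^2,\qquad g_e=1+\theta'Z_e,\qquad \theta'=p\theta(1-2p)/\sigma^2\in(0,1).$$
Every monomial in the $Z_e$ has nonnegative mean, so $Eg^\gamma\ge1$ for every set $\gamma$ of pairs. Define numbers $d_\alpha$ recursively by
$$\sum_{\gamma\subseteq\alpha}d_\gamma\,\frac{E[g^\gamma Z^{\alpha\setminus\gamma}]}{Eg^\gamma}=E[Z_0Z^\alpha], \tag{S3.1}$$
and set
$$h=\sum_{|\gamma|\le D}\frac{d_\gamma}{Eg^\gamma}\left(\frac{p\theta}{\sigma^2}\right)^{|\gamma|}\prod_{e\in\gamma}(A_e-p_e).$$

Given labels and signs, the mean of $Y^\alpha\prod_{e\in\gamma}(A_e-p_e)$ vanishes unless $\gamma\subseteq\alpha$. In that case it equals $\sigma^{2|\gamma|}g^\gamma(p\theta)^{|\alpha\setminus\gamma|}Z^{\alpha\setminus\gamma}$. Thus (S3.1) gives $E[hY^\alpha]=E[Z_0Y^\alpha]$ whenever $|\alpha|\le D$.

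These $Y^\alpha$ span the polynomials of degree at most $D$ in the binary entries of $A$, and the terms of $h$ are orthogonal. For any such polynomial $f$,
$$E(f-Z_0)^2=1-2E[hf]+Ef^2\ge1-Eh^2\ge1-\sum_{|\alpha|\le D}t^{|\alpha|}d_\alpha^2, \tag{S3.2}$$
where $t=p^2\theta^2/\sigma^2$. Fix $\tau_1$ with $\tau<\tau_1<1/\Lambda(b)$. Then $ts\le\tau_1/\sqrt L$.

**Step 2: the support of $d$.** Let $\bar\alpha$ be the multigraph formed by $\alpha$ and an extra edge $e_0=uv$, without isolated vertices. Call two of its components *linked* if they contain edges of $\alpha$ in a common block. We claim that $d_\alpha=0$ unless $\bar\alpha$ is bridgeless and its components are connected by links.

Suppose $\alpha=\alpha_1\sqcup\alpha_2$, where $\alpha_2\neq\emptyset$ and $(Z_e)_{e\in\alpha_2}$ is independent of $(Z_0,(Z_e)_{e\in\alpha_1})$. By induction, $d_\gamma=0$ for the proper subsets $\gamma$ of $\alpha$ that meet $\alpha_2$. The terms of (S3.1) with $\gamma\subseteq\alpha_1$ sum to $E[Z^{\alpha_2}]E[Z_0Z^{\alpha_1}]$, which is the right side. Hence $d_\alpha=0$.

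This applies if the links do not connect the components, since the two parts then involve disjoint labels and signs. It also applies with $\alpha_2=\{e\}$ if $e\ne e_0$ is a bridge, since reversing the labels on one side changes only $Z_e$. If $e_0$ is a bridge, the same reversal gives $E[Z_0Z^\gamma]=0$ for all $\gamma\subseteq\alpha$, and again $d_\alpha=0$.

**Step 3: the size of $d$.** Let $\bar\alpha$ be bridgeless with cycle rank $r\ge1$, and let $|\alpha|\le D$. Let $\alpha^*$ consist of the edges of $\alpha$ that share their block with no other edge of $\alpha$. We claim that
$$|d_\alpha|\le(2D)^r\beta^{|\alpha^*|}. \tag{S3.3}$$

Integrating out the signs of these blocks gives
$$|E[Z_0Z^\alpha]|\le\beta^{|\alpha^*|},\qquad |E[g^\gamma Z^{\alpha\setminus\gamma}]|\le\beta^{|\alpha^*\setminus\gamma|}Eg^\gamma .$$
Also $\alpha^*\cap\gamma\subseteq\gamma^*$.

A proper subset $\gamma$ with $\bar\gamma$ bridgeless has cycle rank $r-j$ for some $1\le j<r$. There are at most $D^j$ such subsets. Indeed, extend a spanning forest of $\bar\gamma$ to one of $\bar\alpha$, and delete the $j$ nonforest edges outside $\bar\gamma$. The remaining graph has the same cycle space as $\bar\gamma$. Therefore $\bar\gamma$ is the union of its cycles, and is determined by the deleted edges.

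Induction in (S3.1) now gives
$$|d_\alpha|\beta^{-|\alpha^*|}\le1+\sum_{j=1}^{r-1}D^j(2D)^{r-j}\le(2D)^r.$$

**Step 4: a random matrix.** Let $W^0$ be a symmetric $L\times L$ matrix with independent entries on and above the diagonal. Each equals $2$ with probability $1/5$ and $-1/2$ otherwise. The entries have mean zero and variance one, and all their higher moments are at least one. Put $W=W^0+\beta^2\mathbf 1\mathbf 1^T$. All mixed moments of its entries are nonnegative, and
$$\beta^{2|\alpha^*|}\le E\prod_{ij\in\alpha}W_{l(i)l(j)}. \tag{S3.4}$$

We use the following case of Theorem 1.1 of Pizzo et al. (2013). Add a deterministic rank-one matrix with eigenvalue $b>0$ to $W^0/\sqrt L$. Then, in probability, the smallest eigenvalue tends to $-2$. The largest tends to $2$ if $b\le1$, and to $b+1/b$ if $b>1$. In particular, $\|W\|/\sqrt L\to\Lambda(b)$ in probability.

Let $X=\tau_1W/\sqrt L$ and $\Xi=\max(1,\|X\|)$. The entries of $X$ are at most $2/\sqrt L$ in absolute value. The norm of $W$ is a convex $\sqrt2$-Lipschitz function of bounded independent variables. The concentration inequality of Talagrand (1995) therefore gives $\Pr(\|X\|>1)\le Ce^{-cL}$. Since $D\le L^{1/16}$,
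$$E\,\Xi^D\le1+C(2\sqrt L)^De^{-cL}\le2. \tag{S3.5}$$

**Step 5: summation.** Consider the nonzero terms of (S3.2) for which $\bar\alpha$ has cycle rank $r$ and $q\le r$ components. By ear decomposition, $\bar\alpha$ is built in $r$ steps, starting with a cycle through $e_0$. Each later step starts a new cycle or attaches a path with specified ends and length. There are thus at most $(3D)^{3r}$ isomorphism classes with $u,v,e_0$ distinguished.

Choose a spanning tree of links, rooted at the component of $e_0$. For each other component, mark an oriented edge $e$ in it and an oriented edge $e'\ne e_0$ in its parent, with the same ordered pair of types. There are at most $(2D)^{2r}$ markings.

The graph has $|\alpha|-r+q-1$ vertices other than $u$ and $v$. Once their types are chosen, each can be placed in at most $s$ ways. By (S3.3) and (S3.4), one marked class contributes at most
$$(2D)^{2r}s^{-(r-q+1)}E\Sigma,\qquad\Sigma=\sum_\phi\prod_{ij\in\alpha}X_{\phi(i)\phi(j)}. \tag{S3.6}$$
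Here $\phi$ ranges over the type assignments that respect the markings and the types of $u$ and $v$.

To bound $\Sigma$, define
$$\langle M\rangle=\max\left(\|M\|,\ \tfrac{\sqrt L}2\max_{l,l'}|M_{ll'}|\right).$$
Initially each edge carries the matrix $X$, and $\langle X\rangle\le\Xi$. Take a nonroot leaf of the tree, with marked edges $e,e'$. Summing over its vertices removes it and replaces $M_{e'}$ by the entrywise product $M'=M_{e'}\circ M_e\circ T$. Here $T$ is the matrix of Lemma S3 for this component and the edge $e$. We have
$$|M'_{ll'}|\le\frac4L\langle M_{e'}\rangle\langle M_e\rangle|T_{ll'}|.$$
Since $\|M'\|\le\|M'\|_F$ and $\|T\|_F\le\sqrt L\|T\|$, it follows that
$$\langle M'\rangle\le\frac4{\sqrt L}\langle M_{e'}\rangle\langle M_e\rangle\|T\|.$$
By Lemma S3, each removal multiplies the product of the $\langle M_e\rangle$ over all remaining edges by at most $4/\sqrt L$. When only the root remains, $\Sigma$ is an entry of the matrix of Lemma S3 for the edge $e_0$. Hence $|\Sigma|\le(4/\sqrt L)^{q-1}\Xi^D$.

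Combining this with (S3.5), (S3.6) and the number of marked classes gives
$$\sum_{|\alpha|\le D}t^{|\alpha|}d_\alpha^2\le\sum_{r\ge1}2r\left(\frac{CD^7}{\min(s,\sqrt L)}\right)^r\le C'n^{-\zeta/16}.$$
The theorem follows from (S3.2). ∎

## S4. Proof of Theorem 4

**Step 1: the second moment.** Write $\Lambda=\Lambda(b)$ and $Z_0=x_ux_v$. In this section, put $t=p\theta^2/(1-p)$, so that $t\ge\tau/(s\sqrt L)$. Let $\mathcal H(P)$ be the set of the $2k$ blocks used by the $\mathsf H$ steps of $P$. Then $Z^P=Z_0\prod_{B\in\mathcal H(P)}\epsilon_B$, and so $E[Z_0f_{uv}]=1$.

We have $E(Y_e^2\mid x,\epsilon)=p(1-p)+p\theta(1-2p)Z_e$. The product $Z^PZ^{P'}$ depends only on the signs. Given the signs, the $Z_e$ on the forest $P\cap P'$ are independent and uniform. Therefore
$$\frac{E[Y^PY^{P'}]}{(p\theta)^{2R}\beta^{4k}}=t^{-|P\cap P'|}\,\beta^{-2|\mathcal H(P)\cap\mathcal H(P')|}. \tag{S4.1}$$
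With $P'$ uniform on $\mathcal P$, it follows that
$$E(f_{uv}-Z_0)^2=Ef_{uv}^2-1\le\max_P\sum_{F,J}t^{-|F|}\beta^{-2|J|}\Pr\big(F\subseteq P',\ J\subseteq\mathcal H(P')\big). \tag{S4.2}$$
The sum is over $F\subseteq P$ and $J\subseteq\mathcal H(P)$, not both empty.

**Step 2: the law of $P'$.** Every word introduces the same number $\nu\le R$ of new types. Encode $P'$ by its word, these types in order, and $R-1$ indices in $\{1,\ldots,s\}$ that locate its interior nodes within their types. A uniform code is valid with probability $1-O(R^2n^{-\zeta})\ge1/2$. At the cost of a factor 2, we may treat all parts of the code as independent and uniform.

Call $\mathsf U$ and $\mathsf H$ *up* steps and $\mathsf D$ a *down* step. The interiors of loops correspond bijectively to nonnegative walks of length $N$ from $0$ to $k$, with $\mathsf H$ marking the unmatched up steps. By the ballot formula, these form at least a fraction $1/(N+1)$ of all walks from $0$ to $k$.

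Consider independent steps that go up with probability $\pi=\bar b/\Lambda$ and down with probability $1/(\bar b\Lambda)$. By the choice of $k$, a uniform loop interior has their law conditioned on an event of probability at least $(N+1)^{-2}$. A prescription of $j_+$ up steps and $j_-$ down steps at fixed positions of the full word thus has probability at most
$$CR^4\,\bar b^{\,j_+-j_-}\Lambda^{-(j_++j_-)}. \tag{S4.3}$$

**Step 3: one term of (S4.2).** Let $F$ have $j$ edges in $a$ maximal segments, and let it touch $a_0$ of the nodes $u,v$. It then touches $j+a-a_0$ interior nodes. Let $F_1$ and $F_2$ be the sets of blocks that contain one and two edges of $F$, respectively. Thus $j=|F_1|+2|F_2|$ and $J\cap F_2=\emptyset$. Put $i=|J\triangle F_1|$.

View blocks as edges between types. The blocks of $P$ form a tree if $k=0$. Otherwise they form a graph with exactly two cycles, each of length $k$. Suppose $F_1\cup F_2\cup J$ contains $z\le2$ of these cycles. It then involves at least $|F_2|+|J\cup F_1|-z$ types other than $l_0$.

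We take a union bound over the position and direction in $P'$ of each segment of $F$, and of a step in each block of $J\setminus F_1$. There are at most $(2R)^{a+i}$ choices.

Each placed segment admits at most $(R+1)^3$ patterns of up and down steps. To see this, note that a block occurring twice in the segment is used first by an up step and then by a down step. The other steps have no matching bracket in the segment. Within a loop interior, their down steps precede their up steps. The closing letter of that loop may add one down step, and a prefix of the next loop adds only up steps. These steps therefore form four possibly empty runs, in the order down, up, down, up.

In any feasible pattern, each block of $F_2$ carries one up step and one down step, so $j_+-j_-\le|F_1|$. Given the word, each specified type other than $l_0$ costs a factor $1/L$, and each specified interior node costs a factor $1/s$. By (S4.3), the probability in (S4.2) is at most
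$$(CR^4)^{a+1}(2R)^i\,\bar b^{|F_1|}\Lambda^{-j}\,L^{z-|F_2|-|J\cup F_1|}\,s^{-(j+a-a_0)}.$$

Multiply by $t^{-j}\beta^{-2|J|}\le(s\sqrt L/\tau)^j(\sqrt L/b)^{|J|}$. Since $J=\emptyset$ when $b\le1$, we always have $\bar b^{|F_1|}b^{-|J|}\le\bar b^{\,i}$. Also $|F_1|+|J|-2|J\cup F_1|=-i$. The term is thus at most
$$(CR^4)^{a+1}(CR)^i\,\Delta,\qquad\Delta=(\tau\Lambda)^{-j}L^{z-i/2}s^{a_0-a}. \tag{S4.4}$$

**Step 4: summation.** Let $N_0=N$ if $k=0$, and $N_0=k$ otherwise. Choose $C_0$ so that $(\tau\Lambda)^{N_0}\ge n^2$. We claim that
$$\Delta\le n^{-\zeta(a+i)/6}.$$

Suppose $i+j\ge N_0$. Then $(\tau\Lambda)^{-j}L^{-i/4}\le n^{-2}$, while $L^zs^{a_0}\le n^2$. Hence $\Delta\le L^{-i/4}s^{-a}$, which is enough.

Suppose $i+j<N_0$. Then $z=0$ and $a\ge a_0$. We show that $a-a_0+i\ge1$. This is clear if $a_0=0$, since $F$ and $J$ are not both empty. Otherwise $F$ contains the first or last edge of $P$, whose matching edge is one of the two middle edges of $P$.

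- If the matching edge is not in $F$, then their block lies in $F_1\setminus J$, and $i\ge1$.
- If it is in $F$, then its segment touches neither $u$ nor $v$, because $j<N$. Thus $a>a_0$.

It follows that $a-a_0+i\ge\max(1,a+i-2)\ge(a+i)/3$. Since $\Delta\le n^{-\zeta(a-a_0+i)/2}$, the claim holds.

There are at most $R^{2a+i}$ pairs $(F,J)$ with given $a$ and $i$. By (S4.2) and (S4.4),
$$E(f_{uv}-Z_0)^2\le CR^4\sum_{a+i\ge1}\big(CR^6n^{-\zeta/6}\big)^{a+i}\to0 .$$

**Step 5: computation.** Color the types other than $l_0$ with $\nu$ colors, and the nodes other than $u,v$ with $R-1$ colors, independently and uniformly. Call $P$ *colorful* if its new types have distinct colors and its interior nodes have distinct colors. Every $P$ is colorful with the same probability $\chi\ge e^{-2R}$.

The sum of $Y^P$ over colorful paths is computed by dynamic programming. First tabulate the sums over colorful paths that follow Dyck words, indexed by their two end nodes and the sets of type colors and node colors that they use. The unique decomposition $w=\mathsf Uw'\mathsf Dw''$ expresses each entry through smaller ones, by summing over three intermediate nodes and the splittings of the color sets.

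Loops are assembled from this table in the same way, one $\mathsf H$ step at a time, with the number of such steps recorded. Two loops are then joined. Disjointness of the color sets enforces all the distinctness requirements. There are $O(\log n)$ colors, so the total work is polynomial in $n$.

Average over $\lceil n/\chi\rceil$ independent colorings and divide by $\chi$. This gives a statistic $\tilde f_{uv}$ in which each term of (5.1) has a random coefficient, independent of the data, with mean one and variance at most $1/n$. The moments (S4.1) are nonnegative, so
$$E(\tilde f_{uv}-f_{uv})^2\le Ef_{uv}^2/n\to0 .$$

In Algorithm 1, the network $A'$ follows the model with $(1-\delta)\tau$ in place of $\tau$, and $(1-\delta)\tau\Lambda>1$. Each sign computed in Step 3 therefore equals $x_ux_v$ with probability $1-o(1)$, uniformly over the nodes. Hence $\|\rho\|^2/L\to1$ in probability, and Lemma S2 shows that the output is consistent. ∎
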